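# Optimal trade execution under fast mean-reversion without averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** When liquidity mean-reverts quickly, one usually replaces it by an average and solves an Almgren–Chriss problem. We determine what fast mean-reversion implies when no bounds or moment conditions are placed on liquidity. We consider power-law temporary impact driven by a Markov factor with $L^2$ relaxation time $\epsilon$. The impact coefficient is any continuous nonnegative function of the factor that does not vanish almost everywhere. For bounded volatility and a finite terminal penalty, the optimal cost of a unit position over a horizon $T$ is within $4M\sqrt{\epsilon/T}$ of the solution of a scalar ODE, in $L^2$ of the invariant law. Here $M$ is an explicit bound on the cost of not trading, and the order is sharp. The ODE need not be the averaged one, and we identify all finite limits of its nonlinearity along sequences of markets with $\epsilon\to0$. For linear impact, they are exactly those of the Almgren–Chriss model with dark pools. For strictly concave impact, there are more. Finally, we find explicit thresholds for square-root and lognormal impact coefficients beyond which averaging fails and the risk-neutral cost follows a new power of the horizon, including under complete liquidation.

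## 1. Introduction

### 1.1. The optimal execution problem

A trader who unwinds a large position pays for speed through price impact, and for patience through price risk. Almgren and Chriss (2001) turned this trade-off into a control problem. In its power-law version, trading at rate $\nu$ costs $\kappa|\nu|^{1+\phi}$ per unit of time, where $0<\phi\le1$. Holding $Q$ shares is penalized at rate $\gamma\sigma^{1+\phi}|Q|^{1+\phi}$. Following Almgren (2012), one may let a Markov factor drive both $\kappa$ and $\sigma$. The optimal cost then solves a nonlinear equation on the state space of the factor.

### 1.2. Fast mean-reversion and averaging

Evangelista and Thamsten (2023) find in order book data that $\kappa$ and $\sigma$ revert to their means in about a minute. They let the mean-reversion time $\epsilon$ tend to zero, with $\kappa$ bounded above and away from zero. The optimal cost of a unit position, as a function of the time to go, is then within $O(\epsilon)$ of the solution of
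$$
v'=\gamma\langle\sigma^{1+\phi}\rangle-\phi\langle\kappa^{-1/\phi}\rangle\,v^{1+1/\phi},\qquad v(0)=A. \tag{1.1}
$$
The brackets denote stationary averages, and $A$ is the terminal penalty.

Their estimate $\phi\approx0.28$ makes $\langle\kappa^{-1/\phi}\rangle$ a negative moment of order about $3.5$. Such a moment may be infinite, or dominated by states that are almost never visited during the execution. This raises three questions. Does fast mean-reversion alone reduce the problem to an ODE? When is that ODE (1.1)? What else can it be?

### 1.3. Related literature

The closest works are Evangelista and Thamsten (2023) and, for linear impact with trading signals, Fouque et al. (2022). Both apply the expansions of Fouque et al. (2011) and obtain averaged coefficients. The control problem at fixed $\epsilon$ is studied by Graewe et al. (2018) and Souza and Thamsten (2022). Ankirchner et al. (2014) allow unbounded coefficients but require $\kappa^{-1/\phi}$ to be integrable. Lognormal and square-root impact coefficients appear, for $\phi=1$, in Almgren (2012) and Barger and Lorig (2019). Execution with dark pools is a separate line of research; see Kratz and Schöneborn (2015), Kruse and Popier (2016) and Fu et al. (2026).

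Several ideas below come from other areas. Small regions can leave a capacity term in a homogenized equation (Cioranescu and Murat, 1982), and can change its nonlinearity (Díaz et al., 2021). Our lognormal threshold is that of the random energy model (Derrida, 1981; Ben Arous et al., 2005). Stable limits for additive functionals of diffusions are treated by Béthencourt (2023). Such limit theorems describe the total liquidity available, but not the cost to a trader who discovers it as she goes. Regularization by resolvents is a standard device for monotone operators (Brezis, 1973). Our partial fraction argument is familiar from network synthesis (Foster, 1924).

### 1.4. Our contributions

We replace the last term in (1.1) by a convex function $\Psi(v)$, obtained from a stationary liquidation problem. We work under the hypotheses (H1) and (H2) below, which ask for a spectral gap, a continuous $\kappa$ and a bounded $\sigma$.

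Firstly, for finite $A$, we prove that the new ODE has error $O(\sqrt\epsilon)$ in $L^2$, with a constant that does not depend on $\kappa$, on $\phi$ or on the factor (Theorem 4.2). No better order holds uniformly. When $\kappa$ is bounded above and away from zero, we also construct a strategy whose excess cost, under a stationary start, obeys the same kind of estimate, independently of those bounds (Theorem 4.4).

Secondly, we study arbitrary sequences of markets with $\epsilon\to0$. When $\langle\kappa^{-1/\phi}\rangle$ has a finite positive limit, (1.1) is the limiting equation if and only if $\kappa^{-1/\phi}$ obeys a weak law of large numbers (Theorem 5.2). We then describe all finite limits of $\Psi$ (Theorem 5.3). For $\phi=1$ they are given by a Lévy–Khintchine formula, and are precisely the nonlinearities of dark pool models. For every $\phi<1$ the class is strictly larger.

Finally, we compute the limit in two standard models (Theorem 6.2). The first is a square-root $\kappa$ with Feller ratio strictly between $1$ and $1/\phi$. The second is a lognormal $\kappa$ whose log-standard deviation is asymptotically a fixed multiple, greater than one, of $\phi\sqrt{2\log(1/\epsilon)}$. After rescaling, both give $\Psi(v)=Kv^{1+\alpha/\phi}$, with an explicit $\alpha\in(0,1)$ and the same constant $K=K(\alpha,\phi)$. The risk-neutral cost of complete liquidation then scales as $T^{-\phi/\alpha}$ instead of $T^{-\phi}$.

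### 1.5. Structure of the paper

Section 2 sets up the model. Section 3 derives the effective equation and strategy, and Section 4 proves their accuracy. Section 5 classifies the limits, Section 6 treats the two examples, and Section 7 concludes. Appendix A proves some standard facts about bounded coefficients.

### 1.6. Some notations and terminologies

- We put $p=1+\phi$ and $r=1+1/\phi$, so that $\phi r=p$.
- Given the invariant law $\Pi$, we write $\langle g\rangle=\int g\,d\Pi$. The norm $\|\cdot\|$ is that of $L^2(\Pi)$, and $\operatorname{Var}$ and $\operatorname{Cov}$ refer to $\Pi$.
- Under $\mathbb E_y$ the factor starts at $y$. Under $\mathbb E$ it is stationary.
- We call $\kappa$ *regular* if it is bounded above and bounded away from zero.

## 2. The model

### 2.1. Dynamics of the state variables

The factor $y$ is a time-homogeneous Markov process in the trader's filtration. It has right-continuous paths in a Polish space $E$, a transition semigroup $(P_t)$ and an invariant probability $\Pi$. We fix $\phi\in(0,1]$ and make two assumptions.

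- **(H1)** For all $g\in L^2(\Pi)$ and $t\ge0$, we have $\|P_tg-\langle g\rangle\|\le e^{-t/\epsilon}\|g-\langle g\rangle\|$.
- **(H2)** The function $\kappa:E\to[0,\infty)$ is continuous and not $\Pi$-a.e. zero. The function $\sigma\ge0$ is bounded and Borel.

By the Gaussian Poincaré inequality, the Ornstein–Uhlenbeck factors of Evangelista and Thamsten (2023) satisfy (H1), with $\epsilon$ a constant multiple of theirs. We do not assume reversibility.

Let $\mathcal L$ be the generator of $(P_t)$ on $L^2(\Pi)$; it includes the fast time scale. For $g$ in its domain,
$$
\langle\mathcal Lg\rangle=0,\qquad \operatorname{Var}g\le-\epsilon\langle g\,\mathcal Lg\rangle. \tag{2.1}
$$
The same holds for the adjoint $\mathcal L^*$.

A trading rate $\nu$ is admissible if it is progressively measurable and $\int|\nu_t|^pdt$ has finite expectation. All costs are homogeneous in the position, so we take the inventory to be $Q_t=1+\int_0^t\nu_s\,ds$.

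### 2.2. Performance criteria and the value functions

Given $\gamma\ge0$, we set
$$
a=\kappa^{-1/\phi},\qquad f=\gamma\sigma^p,\qquad F=\sup f,
$$
and call $a$ the *depth*. For $A\in[0,\infty]$, the optimal cost over a horizon $T$ is
$$
u(T,y)=\inf_\nu\mathbb E_y\Big[\int_0^T\big(\kappa(y_t)|\nu_t|^p+f(y_t)|Q_t|^p\big)dt+A|Q_T|^p\Big].
$$
The case $A=\infty$ means that $Q_T=0$ is required. In the notation of Evangelista and Thamsten (2023), $u(T-t,y)=-z(t,y)$.

We also use the problem with no deadline and a constant urgency $c\ge0$:
$$
w_c(y)=\inf_\nu\mathbb E_y\int_0^\infty\big(\kappa(y_t)|\nu_t|^p+c|Q_t|^p\big)dt.
$$
We write $W(c)$ for the same infimum under $\mathbb E$.

### 2.3. Some preliminary results

Let $\mathcal D$ be the set of bounded nonnegative functions in the domain of $\mathcal L$. For regular $\kappa$, put
$$
\mathcal Mg=-\mathcal Lg+\phi\,a\,g^r\qquad(g\in\mathcal D).
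$$
Since $x\mapsto x^r$ is increasing, (2.1) gives
$$
\operatorname{Var}(g-h)\le\epsilon\,\big\langle(\mathcal Mg-\mathcal Mh)(g-h)\big\rangle\qquad(g,h\in\mathcal D). \tag{2.2}
$$
We will also meet mild solutions of
$$
h'=\mathcal Lh-kh, \tag{2.3}
$$
with $k=k(t,y)\ge0$ bounded on bounded time intervals, and of the same equation with $\mathcal L^*$. If $h(0)\ge0$, then $h\ge0$ and $\langle h\rangle$ is nonincreasing. For any $h(0)$, the energy inequality and (2.1) give
$$
\int_0^\infty\operatorname{Var}h(t)\,dt\le\frac\epsilon2\|h(0)\|^2. \tag{2.4}
$$

**Lemma 2.1.** *Let $\kappa$ be regular.*

*(a) For $g\in\mathcal D$, the problem $u'+\mathcal Mu=f$, $u(0)=g$, has a unique solution in $C^1([0,\infty);L^2(\Pi))$ with values in $\mathcal D$. It satisfies $u(\tau)\le\sup g+F\tau$, and $u'$ solves (2.3) with $k=p\,a\,u^{1/\phi}$. For $g\equiv A<\infty$ it is the value function, and the optimal rate is $-a(y_t)u(T-t,y_t)^{1/\phi}Q_t$.*

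*(b) For $\delta>0$ and bounded $g\ge0$, the equation $U+\delta\mathcal MU=g$ has a solution in $\mathcal D$. Here and in (a), bounded nonnegative subsolutions lie below the solution and supersolutions lie above it.*

*(c) We have $w_c\in\mathcal D$, $\mathcal Mw_c=c$ and $W(c)=\langle w_c\rangle$.*

The proof is in Appendix A. The next lemma reduces general coefficients to regular ones.

**Lemma 2.2.** *The values $u(T,y)$ and $W(c)$ for $\kappa\vee j^{-1}$ decrease to those for $\kappa$ as $j\to\infty$. If $\inf\kappa>0$, the values for $(\kappa\wedge j,A\wedge j)$ increase to those for $(\kappa,A)$.*

*Proof.* The first truncation raises the cost of an admissible $\nu$ by at most $j^{-1}$ times the expectation of $\int|\nu|^p$. This proves the first claim.

For the second, we may assume that the truncated values have a finite limit $\ell$. Near-minimizers are then bounded in $L^p$ and have a weak limit point $\nu$. Each truncated cost is convex and lower semicontinuous, so its value at $\nu$ is at most $\ell$. By monotone convergence, the original cost of $\nu$ is at most $\ell$. ∎

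**Lemma 2.3.** *The function $W$ is a concave increasing homeomorphism of $[0,\infty)$.*

*Proof.* As an infimum of nondecreasing affine functions, $W$ is concave and nondecreasing.

Choose $k_0$ so that $S=\{\kappa\le k_0\}$ has positive measure, and use the rate $-s\mathbf 1_S(y_t)Q_t$, with $s>0$. Its impact cost is at most $k_0s^\phi/p$. Also $\mathbb EQ_t^p=\langle h(t)\rangle$, where $h$ solves (2.3) with $k=ps\mathbf 1_S$ and $h(0)=1$. Since $\|h\|^2\le C_S(\operatorname{Var}h+\langle\mathbf 1_Sh^2\rangle)$, the norm $\|h(t)\|$ decays exponentially. Thus $W(c)\le k_0s^\phi/p+cC(s)$. So $W$ is finite and $W(0+)=0$.

It remains to show that $W$ is unbounded. By Hölder's inequality,
$$
\int_0^t\kappa(y_s)|\nu_s|^pds\ge|1-Q_t|^pL_t^{-\phi},\qquad L_t:=\int_0^ta(y_s)\,ds. \tag{2.5}
$$
Distinguishing whether $Q$ reaches $1/2$ before $t$, we see that each path costs at least $2^{-p}\min\{ct,L_t^{-\phi}\}$. With $t=c^{-1/2}$, this tends to infinity with $c$ on the event $\{\kappa(y_0)>0\}$. Fatou's lemma concludes. ∎

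## 3. Effective approximation

### 3.1. Derivation of the effective equation

Under fast mean-reversion, we expect $u(\tau,\cdot)$ to be nearly constant on most of $E$. Equation (1.1) follows if we also replace $\langle au^r\rangle$ by $\langle a\rangle\langle u\rangle^r$. This step can fail, because $a$ may be concentrated exactly where $u$ is far from its mean.

Instead, we write the equation as $\mathcal Mu=f-u'$ and replace only the right side by its mean $c$. This suggests $u\approx w_c$, and hence $\langle u\rangle\approx W(\langle f\rangle-\langle u\rangle')$.

**Definition 3.1.** The *effective nonlinearity* is $\Psi=W^{-1}$. The *effective cost* $v$ solves
$$
v'=\langle f\rangle-\Psi(v),\qquad v(0)=A<\infty. \tag{3.1}
$$

The function $\Psi$ is convex, increasing and locally Lipschitz, with $\Psi(0)=0$. It does not depend on $A$, $T$, $\gamma$ or $\sigma$. For constant $\kappa$ it equals $\phi av^r$. Every solution of (3.1) is monotone, and $|v'|$ is nonincreasing.

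### 3.2. The corresponding strategy

For $A<\infty$, we set
$$
M=A+FT,\qquad\delta=\sqrt{\epsilon T},\qquad\eta=\sqrt{\epsilon/T}=\delta/T=\epsilon/\delta.
$$
Near the deadline the urgency $\Psi(v)$ can be arbitrarily large, so we temper it by one implicit step. Let $V\ge0$ solve
$$
V+\delta\Psi(V)=A+\delta\langle f\rangle, \tag{3.2}
$$
and let $\tilde v$ solve the ODE in (3.1) with $\tilde v(0)=V$.

**Definition 3.2.** For regular $\kappa$, put $c(t)=\Psi\big(\tilde v((T-2\delta-t)_+)\big)$ and
$$
R_t=\exp\Big(-\int_0^t\Big(\frac{w_{c(s)}(y_s)}{\kappa(y_s)}\Big)^{1/\phi}ds\Big).
$$
The *effective strategy* is $\nu^{\rm eff}_t=\min\{1,(T-t)/\delta\}\,\dot R_t$.

The trader thus follows the stationary feedback rule with a deterministic urgency, and tapers off during the last $\delta$ units of time.

## 4. Accuracy results

### 4.1. The value function

**Lemma 4.1.** *If $\kappa$ is regular, $g\in\mathcal D$ and $x\ge0$, then*
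$$
\big(\langle\mathcal Mg\rangle-\Psi(x)\big)\big(\langle g\rangle-x\big)\ge-\frac\epsilon4\operatorname{Var}(\mathcal Mg).
$$

*Proof.* Put $c=\Psi(x)$ and $e=g-w_c$, so that $\langle e\rangle=\langle g\rangle-x$. By (2.2),
$$
\epsilon^{-1}\operatorname{Var}e\le(\langle\mathcal Mg\rangle-c)\langle e\rangle+\operatorname{Cov}(\mathcal Mg,e).
$$
The covariance is at most $\frac\epsilon4\operatorname{Var}(\mathcal Mg)+\epsilon^{-1}\operatorname{Var}e$. ∎

**Theorem 4.2.** *Assume (H1), (H2) and $A<\infty$. For every $T>0$,*
$$
\|u(T,\cdot)-v(T)\|\le4\,(A+FT)\sqrt{\epsilon/T}.
$$

*Proof.* Both $u(T)$ and $v(T)$ lie in $[0,M]$, so we may assume $\eta\le1$. Under the truncations of Lemma 2.2, $u(T)$ converges in $L^2$ and $\Psi$ converges locally uniformly. We may therefore assume that $\kappa$ is regular. We will use $\delta F\le\eta M$ and $\operatorname{Var}f\le F^2/4$.

**Step 1: the variance of $u(T)$.** Write $u'=h_1-h_2$, where the $h_i\ge0$ solve (2.3) with $k=pau^{1/\phi}$, $h_1(0)=f$ and $h_2(0)=\phi aA^r$. Their means are nonincreasing, so
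$$
T\langle h_2(T)\rangle\le\int_0^T\langle h_2\rangle=A-\langle u(T)\rangle+\int_0^T\langle h_1\rangle\le M.
$$
It follows that
$$
\langle u(T+t)\rangle\ge\langle u(T)\rangle-Mt/T\qquad(t\ge0). \tag{4.1}
$$
Moreover, (2.2) with $h=0$ gives
$$
\operatorname{Var}u(T)\le\epsilon\langle u(T)(f+h_2(T))\rangle\le\epsilon M(F+M/T)\le2\eta^2M^2. \tag{4.2}
$$

**Step 2: smoothing the terminal penalty.** Let $U+\delta\mathcal MU=A+\delta f$, and let $\tilde u$ solve $\tilde u'+\mathcal M\tilde u=f$ with $\tilde u(0)=U$. Define
$$
\hat u(\tau)=\frac1\delta\int_0^\infty e^{-t/\delta}u(\tau+t)\,dt.
$$
Jensen's inequality gives $\hat u'+\mathcal M\hat u\le f$. Integration by parts gives $\delta\hat u'(0)=\hat u(0)-A$. Hence $\hat u(0)+\delta\mathcal M\hat u(0)\le A+\delta f$. By comparison,
$$
\hat u(0)\le U\le A+\delta F,\qquad\hat u\le\tilde u\le u+\delta F.
$$
Together with (4.1), this proves the first of the inequalities
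$$
|\langle\tilde u(T)\rangle-\langle u(T)\rangle|\le\eta M,\qquad|\tilde v(T)-v(T)|\le\eta M. \tag{4.3}
$$
The second has the same proof, because $\Psi$ is convex and $-v'\le A/T$ on $[T,\infty)$.

**Step 3: comparing the initial data.** Put $d=\langle\tilde u\rangle-\tilde v$. By (2.2),
$$
\operatorname{Var}U\le\epsilon\langle U\mathcal MU\rangle=\eta\langle U(A+\delta f-U)\rangle\le\eta M^2/4.
$$
By (3.2), $\langle\mathcal MU\rangle-\Psi(V)=-d(0)/\delta$. Lemma 4.1 then yields
$$
d(0)^2\le\frac{\epsilon\delta}4\operatorname{Var}(f-U/\delta)\le\frac{\epsilon\delta F^2}8+\frac\eta2\operatorname{Var}U\le\frac{\eta^2M^2}4.
$$

**Step 4: comparing the evolutions.** We have $\tilde u'(0)=(U-A)/\delta$, whose norm is at most $M/\delta$. By (2.4), $\int_0^T\operatorname{Var}\tilde u'\le M^2/(2T)$. Since $\langle\mathcal M\tilde u\rangle-\Psi(\tilde v)=-d'$, Lemma 4.1 gives
$$
(d^2)'\le\frac\epsilon2\operatorname{Var}(f-\tilde u')\le\epsilon\big(\operatorname{Var}f+\operatorname{Var}\tilde u'\big).
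$$
Integrating, we obtain
$$
d(T)^2\le\Big(\frac14+\frac14+\frac12\Big)\eta^2M^2=\eta^2M^2. \tag{4.4}
$$

By (4.3) and (4.4), $|\langle u(T)\rangle-v(T)|\le3\eta M$. With (4.2), this gives $\|u(T)-v(T)\|^2\le11\eta^2M^2$. ∎

**Remark 4.3.** No approximation that is independent of $y$ has a better uniform order. For $\epsilon<T$, consider a two-state chain that leaves state $0$ at rate $1/T$ and state $1$ at rate $1/\epsilon-1/T$. It satisfies (H1), and $\Pi(\{1\})=\eta^2$. Take $\gamma=0$ and $\kappa(1)=0$, and let $\kappa(0)\to\infty$. Then $u(T,1)=0$ and $u(T,0)\to A/e$. The distance from $u(T,\cdot)$ to the constants tends to $(A/e)\,\eta\sqrt{1-\eta^2}$.

### 4.2. The strategy

**Theorem 4.4.** *Assume (H1) and (H2), with $\kappa$ regular, $A<\infty$ and $\epsilon\le T/16$. Under a stationary start, the cost of $\nu^{\rm eff}$ exceeds the optimal cost $\langle u(T)\rangle$ by at most $11(A+FT)\sqrt{\epsilon/T}$.*

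*Proof.* For $\theta\in[T-\delta,T]$, let $C_\theta$ be the cost of the rate $\mathbf 1_{\{t<\theta\}}\dot R_t$. The uniform average of these rates is $\nu^{\rm eff}$. By convexity, it suffices to bound the average of $C_\theta$.

Write $\omega(t)=w_{c(t)}$, and define $\rho_t$ by $\mathbb E[R_t^pg(y_t)]=\langle\rho_tg\rangle$ for bounded $g$. By the Markov property, $\rho$ solves the adjoint version of (2.3), with $k=pa\omega^{1/\phi}$ and $\rho_0=1$. Hence $\int_0^T\operatorname{Var}\rho\le\epsilon/2$.

By (2.2),
$$
\operatorname{Var}(w_c-w_{c'})\le\epsilon(c-c')\big(W(c)-W(c')\big). \tag{4.5}
$$
In particular, $\omega$ is Lipschitz with values in $L^2$. Using $\mathcal M\omega=c$, we find
$$
\frac d{dt}\langle\rho\omega\rangle=\langle\rho(-a\omega^r-c+\dot\omega)\rangle.
$$
The expected impact cost per unit of time is $\langle\rho a\omega^r\rangle$. Therefore
$$
C_\theta\le\tilde v(T-2\delta)+\int_0^\theta\langle\rho(f-c+\dot\omega)\rangle\,dt+\langle\rho_\theta(A-\omega(\theta))\rangle+\delta F. \tag{4.6}
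$$
We split each bracket into a product of means and a covariance.

The mean of $f-c+\dot\omega$ vanishes before $T-2\delta$ and equals $(V-A)/\delta$ afterwards. So the products of means add up to
$$
(A-V)\Big(\langle\rho_\theta\rangle-\frac1\delta\int_{T-2\delta}^\theta\langle\rho_t\rangle dt\Big).
$$
The second factor lies in $[-2,0]$, and $V-A\le\delta F$. The product is thus at most $2\eta M$.

For the covariances, (4.5) gives $\operatorname{Var}\dot\omega\le\epsilon\,\dot c\,(c-\langle f\rangle)$. Using also (3.2), we get
$$
\int_0^T\operatorname{Var}\dot\omega\le\frac\epsilon2\big(\Psi(V)-\langle f\rangle\big)^2\le\frac{\epsilon M^2}{2\delta^2},\qquad\operatorname{Var}\omega(\theta)\le\epsilon V\Psi(V)\le\frac{\eta M^2}4.
$$
The average of $\operatorname{Var}\rho_\theta$ over $\theta$ is at most $\eta/2$. By the Cauchy–Schwarz inequality, the covariances of $\rho$ with $f$, $\dot\omega$ and $\omega(\theta)$ each contribute at most $\eta M/2$ to the average of (4.6).

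Finally, $-\tilde v'(\tau)\le M/\tau$ and $T-2\delta\ge T/2$. With (4.3) and (4.4), this gives
$$
\tilde v(T-2\delta)\le\tilde v(T)+4\eta M\le\langle u(T)\rangle+6\eta M.
$$
The total excess is at most $(6+2+\frac32+1)\eta M$. ∎

## 5. The possible limits

In this section $\phi$ is fixed, and $(y^n,\kappa_n)$ is any sequence of markets satisfying (H1) and (H2) with $\epsilon_n\to0$. The state space may depend on $n$. We write $\Psi_n$ for the effective nonlinearities, and $\bar u_n(T,A)$ for $\langle u_n(T)\rangle$ when $\gamma=0$.

### 5.1. Compactness

**Proposition 5.1.** *Either $\Psi_n(x)\to\infty$ for every $x>0$, or a subsequence of $(\Psi_n)$ converges locally uniformly to a finite convex function.*

*Proof.* Take $\gamma=0$ and $0<A_0\le A$. By definition, the value function with penalty $A$ is at most $A/A_0$ times the one with penalty $A_0$. For regular $\kappa$ we have $A-\bar u(T,A)=\phi\int_0^T\langle au^r\rangle$. Hence
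$$
A-\bar u(T,A)\le(A/A_0)^r\big(A_0-\bar u(T,A_0)\big).
$$
Lemma 2.2 extends this to all $\kappa$.

If the first alternative fails, then $\Psi_n(A_0)\le C$ along a subsequence, for some $A_0>0$. Let $v_n$ be the effective cost started at $A$. Theorem 4.2 gives
$$
\min\{A/2,\,T\Psi_n(A/2)\}\le A-v_n(T)\le(A/A_0)^rCT+o(1).
$$
Taking $T$ small shows that $\Psi_n(A/2)$ is bounded along the subsequence. The $\Psi_n$ are convex, increasing and zero at the origin, so they are equi-Lipschitz on compact sets. ∎

Suppose that $\Psi_n\to\Psi$, with $\Psi$ finite. By Theorem 4.2, the optimal costs then converge to the solution of (3.1) with this $\Psi$, whenever the $f_n$ are uniformly bounded and their means converge. In particular,
$$
\Psi(A)=\lim_{T\downarrow0}\lim_{n\to\infty}\frac{A-\bar u_n(T,A)}T, \tag{5.1}
$$
locally uniformly in $A$. So $\Psi$ determines the limiting optimal costs, and is determined by them.

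### 5.2. When averaging is correct

For $0<m<\infty$, define
$$
\Phi_m(v)=\min_x\big\{m^{-\phi}|x|^p+v|1-x|^p\big\}=\big(m+v^{-1/\phi}\big)^{-\phi},
$$
and put $\Phi_0=\mathrm{id}$ and $\Phi_\infty=0$. This is the optimal cost just before a block of depth $m$ is offered, when the continuation cost is $v$. The solution of $v'=-\phi bv^r$ started at $A$ is $\Phi_{bT}(A)$.

**Theorem 5.2.** *Suppose $\langle a_n\rangle\to b\in(0,\infty)$. Then $\Psi_n(v)\to\phi bv^r$ for all $v$ if and only if, under a stationary start,*
$$
L^n_T=\int_0^Ta_n(y^n_t)\,dt\to bT\quad\text{in probability, for every }T>0.
$$
*A sufficient condition is*
$$
\big\langle a_n\mathbf 1_{\{a_n>s/\epsilon_n\}}\big\rangle\to0\quad\text{for every }s>0. \tag{5.2}
$$

*Proof.* Fix $A\in(0,\infty)$. By (2.5), $\bar u_n(T,A)\ge\mathbb E\,\Phi_{L^n_T}(A)$.

For an upper bound, put $\lambda=(bT+A^{-1/\phi})^{-1}$ and sell at rate $\lambda a_n(y^n_t)$ until $L^n$ reaches $bT$. To ensure admissibility, do this with $a_n\wedge j$ in place of $a_n$ and let $j\to\infty$. With $\ell=L^n_T\wedge bT$, we get
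$$
\bar u_n(T,A)\le\mathbb E\big[\lambda^p\ell+A(1-\lambda\ell)^p\big].
$$
If $L^n_T\to bT$, both bounds tend to $\Phi_{bT}(A)>0$. By Theorem 4.2, the first alternative of Proposition 5.1 fails along every subsequence. Then (5.1) identifies every subsequential limit as $\phi bv^r$.

Conversely, if $\Psi_n(v)\to\phi bv^r$, then $\limsup\mathbb E\,\Phi_{L^n_T}(A)\le\Phi_{bT}(A)$. Also $\mathbb EL^n_T\to bT$. The map $m\mapsto\Phi_m(A)$ is strictly convex, so subtracting its tangent at $bT$ shows that $L^n_T\to bT$ in probability.

Under (5.2), the part of $a_n$ above $s/\epsilon_n$ is negligible in $L^1$. By (H1), the time integral of the remaining part has variance at most $2Ts\langle a_n\rangle$. Since $s$ is arbitrary, the law of large numbers follows. ∎

When $\kappa$ and $\Pi$ are fixed, (5.2) holds as soon as $\langle\kappa^{-1/\phi}\rangle<\infty$.

### 5.3. Classification

Let $\mathcal T$ be the smallest convex set of functions on $[0,\infty)$ that contains the identity and is stable under $G\mapsto\Phi_m\circ G$ for $0\le m<\infty$. An element of $\mathcal T$ is the optimal cost at the start of a burst of liquidity. The burst consists of finitely many blocks, and the trader learns along the way which ones come next.

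Let $\mathcal C$ be the closure, under locally uniform convergence, of
$$
\{\lambda(\mathrm{id}-G):\lambda\ge0,\ G\in\mathcal T\}.
$$
We say that $\Psi$ is of *dark pool type* if
$$
\Psi(v)=\phi bv^r+\int_{(0,\infty]}\big(v-\Phi_m(v)\big)N(dm), \tag{5.3}
$$
where $b\ge0$ and $N$ is a measure with $\int(m\wedge1)N(dm)<\infty$.

For finite $N$, equation (3.1) with this $\Psi$ is the constant-coefficient equation of Kruse and Popier (2016). It describes a primary venue of depth $b$, together with dark pools that execute an order $x$ at rate $N(dm)$ and at cost $m^{-\phi}|x|^p$.

**Theorem 5.3.** *(a) A finite function is the limit of $(\Psi_n)$, for some sequence of markets with $\epsilon_n\to0$, if and only if it belongs to $\mathcal C$. Finite-state factors with regular coefficients suffice.*

*(b) Every function of dark pool type belongs to $\mathcal C$.*

*(c) These functions exhaust $\mathcal C$ if and only if $\phi=1$. In that case the finite limits are exactly*
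$$
\Psi(v)=bv^2+\int_{(0,\infty]}\frac{v^2}{v+1/m}\,N(dm).
$$

*Proof.* **Every limit lies in $\mathcal C$.** The elements of $\mathcal T$ are $1$-Lipschitz and vanish at zero. So $\overline{\mathcal T}$ is compact and convex. It is stable under mixtures and under $G\mapsto\Phi_m\circ G$.

For regular $\kappa$, $\gamma=0$ and $h=T/j$, define
$$
g_0=A,\qquad g_{i+1}(y)=\Phi_{ha(y)}\big(P_hg_i(y)\big).
$$
By induction, $A\mapsto g_i(y)$ belongs to $\overline{\mathcal T}$ for every $y$. Each step of the recursion is a contraction in $L^2$. Since $\Phi_{ha}(x)=x-h\phi ax^r+O(h^2)$ and $u$ is $C^1$, the local error relative to $u$ is $o(h)$, uniformly on $[0,T]$. Therefore $g_j\to u(T)$ in $L^2$, and $\bar u(T,\cdot)\in\overline{\mathcal T}$. Lemma 2.2 extends this to all $\kappa$, and (5.1) gives $\Psi\in\mathcal C$.

**Every element of $\mathcal C$ is a limit.** By a diagonal argument, the set of limits is closed. Let $\Theta_m$ be the inverse of $x\mapsto x+\phi mx^r$. The $j$-fold iterate of $\Theta_{m/j}$ converges locally uniformly to $\Phi_m$. It therefore suffices to obtain $\lambda(\mathrm{id}-G)$ when $\lambda>0$ and $G$ is built with the maps $\Theta_m$ in place of $\Phi_m$.

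Such a $G$ comes from a finite rooted tree, with a number $m_x\ge0$ at each vertex and positive transition probabilities $\pi_{xx'}$ to its children. Each leaf leads with probability one to an extra state $o$. We have $G=G_{\rm root}$, where
$$
G_o=\mathrm{id},\qquad G_x=\Theta_{m_x}\circ\sum_{x'}\pi_{xx'}G_{x'}.
$$

For small $h>0$, consider the chain that jumps from $o$ to the root at rate $\lambda$, and from a vertex $x$ to $x'$ at rate $\pi_{xx'}/h$. Set $a(o)=h$ and $a(x)=m_x/h+h$. Each vertex has stationary mass $O(h)$, while the stationary flow $J_{xx'}$ along each edge stays bounded below. Hence
$$
\operatorname{Var}g\le\sum_x\Pi(x)\big(g(x)-g(o)\big)^2\le Ch\sum_{x,x'}J_{xx'}\big(g(x)-g(x')\big)^2=-2Ch\langle g\mathcal Lg\rangle.
$$
So (H1) holds with $\epsilon=2Ch$.

Fix $v$, and let $c$ be the value at $v$ of the effective nonlinearity of this chain. The equation $\mathcal Mw=c$ reads
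$$
w_x+\phi(m_x+h^2)w_x^r=\sum_{x'}\pi_{xx'}w_{x'}+hc,\qquad c=\lambda(w_o-w_{\rm root})+\phi hw_o^r.
$$
As $h\to0$, the relation $\langle w\rangle=v$ bounds $w_o$. The second equation then bounds $c$, and the first bounds every $w_x$. It follows that $w_o\to v$. Working from the leaves, $w_x\to G_x(v)$. Thus $c\to\lambda(v-G(v))$, which proves (a).

**Proof of (b).** The function $m\mapsto(v-\Phi_m(v))/(m\wedge1)$ extends continuously to $[0,\infty]$, with value $\phi v^r$ at zero. It is bounded away from zero when $v=1$. The functions (5.3) are its integrals against finite measures on $[0,\infty]$. By weak compactness, they form a closed set. This set is the closure of the functions $\lambda(\mathrm{id}-\sum_i\rho_i\Phi_{m_i})$, with finitely many probability weights $\rho_i$. This proves (b).

**Proof of (c) for $\phi=1$.** It suffices to show that finite mixtures $G=\sum_{i=1}^j\rho_i\Phi_{m_i}$ are stable under $G\mapsto\Phi_m\circ G$ for $m>0$. Take the $m_i$ distinct and the $\rho_i$ positive. In the variable $\theta=1/v$, the mixture is $g(\theta)=\sum_i\rho_i/(\theta+m_i)$, and its image is $g/(1+mg)$.

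The function $g$ decreases between its poles. So $g=-1/m$ has $j$ simple negative roots, one between each two consecutive poles and one to the left of them all. These are the poles of $g/(1+mg)$. Their residues $-1/(m^2g')$ are positive, and they sum to one because $g/(1+mg)\sim1/\theta$ at infinity. The image is therefore again a finite mixture.

**Proof of (c) for $\phi<1$.** For $s\ge0$, let $G_s=\Phi_s\circ(\frac13\Phi_0+\frac23\Phi_1)$. Put $x=v^{-1/\phi}+\frac23+s$ and $g(s,x)=G_s(v)$. For large $x$ there is a convergent expansion
$$
g=x^{-\phi}\Big(1+\sum_{j\ge1}(-1)^j\frac{\phi(\phi+1)\cdots(\phi+j-1)}{j!}\,\mu_j(s)\,x^{-j}\Big).
$$
At $s=0$, the $\mu_j$ are the central moments of $\frac13\delta_0+\frac23\delta_1$. In particular, $\mu_3(0)<0$. Comparing coefficients in $\partial_sg=-\phi g^r-\partial_xg$ gives
$$
\mu_1=0,\qquad\mu_2'=0,\qquad\mu_3'=-\frac{3\mu_2}{\phi+2},\qquad\mu_4'=-\frac{8\mu_3}{\phi+3}.
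$$

Let $\Delta=\mu_4-\mu_2^2-\mu_3^2/\mu_2$. If the $\mu_j$ are the moments of a centered variable $X$, then $\Delta$ is the second moment of $X^2-\mu_2-\mu_3X/\mu_2$. So it is nonnegative, and it vanishes for two-point laws. Here
$$
\Delta(0)=0,\qquad\Delta'(0)=\frac{2(1-\phi)\,\mu_3(0)}{(\phi+2)(\phi+3)}<0.
$$

Fix $s>0$ with $\Delta(s)<0$, and suppose that $\mathrm{id}-G_s$ has the form (5.3). Since $G_s$ is bounded, dividing by $v$ and letting $v\to\infty$ shows that $b=0$ and that $N$ is a probability. Thus $G_s=\int\Phi_m\,N(dm)$. The function $\zeta\mapsto\int(1+m\zeta)^{-\phi}N(dm)$ then extends analytically to $\zeta=0$, with value one. By monotone convergence, $N$ has no mass at infinity and has moments of all orders. Its central moments are the $\mu_j(s)$, which contradicts $\Delta(s)<0$. ∎

## 6. Two models in which averaging fails

### 6.1. A variational formula

Suppose that the factor is reversible, with Dirichlet form $\mathcal E$. Define
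$$
I(v)=\inf\{\mathcal J(g):\langle g\rangle=v\},\qquad\mathcal J(g)=\frac12\mathcal E(g)+\frac\phi{r+1}\langle a|g|^{r+1}\rangle.
$$

**Lemma 6.1.** *For $v\ge0$, we have $I(v)=\int_0^v\Psi(x)\,dx$.*

*Proof.* For regular $\kappa$, convexity and $\mathcal Mw_c=c$ give $\mathcal J(g)\ge\mathcal J(w_c)+c\langle g-w_c\rangle$. Hence $c$ is a subgradient of $I$ at $W(c)$. Since $I(0)=0$, the formula follows.

It remains to check that $I$ converges under the truncations of Lemma 2.2. When bounded depths decrease to $a$, this holds because bounded functions $g$ suffice in the infimum, by truncation and renormalization. When the depths increase to $a$ and the infima stay bounded, near-minimizers are bounded in the form norm by (H1). We conclude by weak compactness, lower semicontinuity and monotone convergence. ∎

### 6.2. Square-root and lognormal liquidity

Let $B$ be a Brownian motion. The two factors below are reversible and satisfy (H1), as their generators are $1/\epsilon$ times the Laguerre and Hermite operators.

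**(SR)** We take $\kappa(y)=y$, where
$$
dy_t=\epsilon^{-1}(\beta-y_t)\,dt+\sqrt{2y_t/\epsilon}\,dB_t.
$$
We assume $\phi<1$ and $\beta>1$, so that $\kappa$ never reaches zero. The law $\Pi$ is Gamma with shape $\beta$. Put
$$
\vartheta=\frac1\phi-1,\qquad\alpha=\frac{\beta-1}\vartheta,\qquad D_\epsilon=\frac\epsilon{\vartheta^2}\Big(\frac\vartheta{\epsilon\,\Gamma(\beta)}\Big)^{1/\alpha}.
$$

**(LN)** We take $\kappa(y)=e^{-s_\epsilon y}$, where
$$
dy_t=-\epsilon^{-1}y_t\,dt+\sqrt{2/\epsilon}\,dB_t.
$$
We assume $\phi\sqrt{2\log(1/\epsilon)}/s_\epsilon\to\alpha\in(0,\infty)$. The law $\Pi$ is standard normal. Put $k=s_\epsilon/\phi$, define $\ell>0$ by $ke^{-\ell^2/2}=\epsilon\sqrt{2\pi}$, and let $D_\epsilon=\epsilon k^{-2}e^{k\ell}$.

If $\alpha>1$, averaging is correct in the sense of Theorem 5.2. In (SR), this condition says that $\langle a\rangle<\infty$. In (LN), normalize $\kappa$ so that $\langle a\rangle=1$. The left side of (5.2) is then the probability that a normal variable with mean $k^2/2$ and variance $k^2$ exceeds $\log(s/\epsilon)\sim\alpha^2k^2/2$. This tends to zero.

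For $0<\alpha<1$, define
$$
\mathcal J_0(g)=\int_{\mathbb R}\Big(\frac12g'^2+\frac\phi{r+1}e^\xi|g|^{r+1}\Big)e^{-\alpha\xi}d\xi,\qquad K=\Big(2+\frac\alpha\phi\Big)\inf_{g(-\infty)=1}\mathcal J_0(g).
$$

**Theorem 6.2.** *Consider (SR) or (LN) with $0<\alpha<1$. Let $u_\epsilon$ be the value function with impact coefficient $D_\epsilon^\phi\kappa$, a fixed bounded $f$, and penalties $A_\epsilon\in[0,\infty]$ converging to $A\in[0,\infty]$. Then $0<K<\infty$. For every $T>0$, we have $u_\epsilon(T)\to v(T)$ in $L^2(\Pi)$, where*
$$
v'=\langle f\rangle-Kv^{1+\alpha/\phi},\qquad v(0+)=A.
$$

*Proof.* Below, $\epsilon$ is small and $c_0,C$ denote positive constants independent of it.

**Step 1: a common coordinate.** In (SR), set
$$
y=\big(\epsilon\Gamma(\beta)/\vartheta\big)^{1/(\beta-1)}e^{-\xi/\vartheta},\qquad\pi_\epsilon(\xi)=e^{-\alpha\xi-y}.
$$
In (LN), set
$$
y=\ell+\xi/k,\qquad\pi_\epsilon(\xi)=e^{-\ell\xi/k-\xi^2/(2k^2)}.
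$$
In both cases, a change of variables gives $\mathcal E(g)=\int g'^2\pi_\epsilon\,d\xi$ and $\langle ag\rangle=D_\epsilon\int ge^\xi\pi_\epsilon\,d\xi$. The rescaled depth is $a/D_\epsilon$, so the rescaled model has
$$
\mathcal J_\epsilon(g)=\int_{\mathbb R}\Big(\frac12g'^2+\frac\phi{r+1}e^\xi|g|^{r+1}\Big)\pi_\epsilon\,d\xi.
$$

Since $\ell/k\to\alpha$ in (LN), the explicit formulas show the following in both models.

1. We have $\pi_\epsilon\to e^{-\alpha\xi}$ locally uniformly, and $\pi_\epsilon(\xi)\le e^{-(1+\alpha)\xi/2}$ for $\xi\le0$.
2. For each fixed $\xi_0$, we have $\Pi(\xi>\xi_0)\to0$.
3. The set $\{1\le y\le2\}$ is an interval $[\xi_1,\xi_2]$ with $\xi_2\le\log\epsilon-1$. On $[\xi_1,0]$, we have $\pi_\epsilon(\xi)\ge e^{-2-\alpha\xi/3}$.

That interval has a fixed positive $\Pi$-measure, and $\operatorname{Var}g\le\epsilon\mathcal E(g)$. So it contains a point where $|g-\langle g\rangle|^2\le C\epsilon\mathcal E(g)$. Integrating $g'$ from this point and using the Cauchy–Schwarz inequality, we obtain
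$$
|g(\xi)-\langle g\rangle|^2\le C\,\mathcal E(g)\,e^{\alpha\xi/3}\qquad(\log\epsilon-1\le\xi\le0). \tag{6.1}
$$

**Step 2: convergence of the effective nonlinearities.** For $x>0$, let $I_0(x)=\inf\{\mathcal J_0(g):g(-\infty)=x\}$. It is finite because $\alpha<1$. The substitution $g(\xi)=x\,\tilde g(\xi+\phi^{-1}\log x)$ shows that $I_0(x)=x^{2+\alpha/\phi}I_0(1)$. We claim that $I_\epsilon(x)\to I_0(x)$.

For the upper bound, take $0\le g\le x$ with $g(-\infty)=x$ and $\mathcal J_0(g)<\infty$. Then $\liminf_{\xi\to\infty}g=0$. For small $t>0$, replace $g$ by $\min\{x,((1+2t)g-tx)_+\}$, and set it to zero beyond its first zero. This multiplies $\mathcal J_0$ by at most $(1+2t)^{r+1}$. The new function equals $x$ near $-\infty$ and vanishes near $+\infty$. By properties 1 and 2, it satisfies $\mathcal J_\epsilon(g)\to\mathcal J_0(g)$ and $\langle g\rangle\to x$. Normalizing its mean gives $\limsup I_\epsilon(x)\le I_0(x)$.

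For the lower bound, take near-minimizers $g_\epsilon$. Their energies are bounded, so by (6.1) they are bounded in $H^1_{\rm loc}$. Any weak limit point $g$ satisfies $|g(\xi)-x|^2\le Ce^{\alpha\xi/3}$ for $\xi\le0$, and hence $g(-\infty)=x$. Lower semicontinuity on compact intervals gives $\liminf I_\epsilon(x)\ge I_0(x)$.

By Lemma 6.1 and convexity, $\Psi_\epsilon(x)\to I_0'(x)=Kx^{1+\alpha/\phi}$, locally uniformly. Theorem 4.2 now proves the convergence when $A<\infty$.

**Step 3: a uniform lower bound.** We show that
$$
I_\epsilon(x)\ge c_0\,x^2\min\{x^{1/(2\phi)},1/\epsilon\}^{\alpha/3}\qquad(x\ge1). \tag{6.2}
$$
Let $X$ be the minimum in (6.2), and let $\langle g\rangle=x$. If $g\ge x/2$ on $[-\log X-1,-\log X]$, the second term of $\mathcal J_\epsilon(g)$ is at least $c_0x^{2+1/\phi}/X\ge c_0x^2X$. Otherwise, (6.1) gives $\mathcal E(g)\ge c_0x^2X^{\alpha/3}$. This proves (6.2), and also that $K>0$.

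**Step 4: the case $A=\infty$.** Comparison with fixed finite penalties, which we then send to infinity, gives $\|(v(T)-u_\epsilon(T))_+\|\to0$.

For the other direction, selling everything at constant speed gives
$$
\|u_\epsilon(\tau)\|\le\tau^{-\phi}\|D_\epsilon^\phi\kappa+1\|+F\tau.
$$
At $\tau=\epsilon$, the right side is less than $\epsilon^{-C_1}$ for some $C_1$, in both models. The same strategy provides an $L^2$ majorant for the truncations in Lemma 2.2. So, for each $\epsilon$, we may pass to a regular coefficient and a finite penalty. We do this so that $u_\epsilon(T)$ changes by $o(1)$ in $L^2$, and $\Psi_\epsilon$ and $I_\epsilon$ change by $o(1)$ uniformly on $[0,\epsilon^{-C_1}]$.

Put $Z(\tau)=\|u_\epsilon(\tau)\|$. Testing the equation with $u_\epsilon$ gives
$$
ZZ'+\max\big\{\epsilon^{-1}\operatorname{Var}u_\epsilon,\ I_\epsilon(\langle u_\epsilon\rangle)\big\}\le FZ. \tag{6.3}
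$$
Either $\operatorname{Var}u_\epsilon\ge Z^2/2$ or $\langle u_\epsilon\rangle\ge Z/2$. By (6.2), whenever $2\le Z\le\epsilon^{-C_1}$,
$$
Z'\le F-c_0Z\min\{Z^{1/(2\phi)},1/\epsilon\}^{\alpha/3}.
$$
Starting from time $\epsilon$, the function $Z$ therefore falls below any large level $Z_0$ within a time
$$
C\epsilon^{\alpha/3}\log(1/\epsilon)+CZ_0^{-\alpha/(6\phi)},
$$
and it stays below that level.

Thus, for fixed $s\in(0,T/2)$, $Z$ is bounded on $[s,T]$ uniformly in small $\epsilon$. Integrating (6.3), we find $s_\epsilon'\in[s,2s]$ with $\operatorname{Var}u_\epsilon(s_\epsilon')\to0$. By (2.2), the evolution is an $L^2$ contraction. So we may replace $u_\epsilon(s_\epsilon')$ by its mean, which is bounded, at the price of an error $o(1)$. Theorem 4.2 and Step 2 then give
$$
\big\|\big(u_\epsilon(T)-v(T-2s)\big)_+\big\|\to0,
$$
because $v$ is decreasing and dominates all solutions with finite initial data. We conclude by letting $s\downarrow0$. ∎

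**Corollary 6.3.** *In (SR) or (LN), without rescaling, let $0<\alpha<1$ and $\gamma=0$. For any fixed $A\in(0,\infty]$ and $T>0$,*
$$
D_\epsilon^\phi\,u(T,\cdot)\to\Big(\frac{\alpha KT}\phi\Big)^{-\phi/\alpha}\quad\text{in }L^2(\Pi).
$$

*Proof.* Multiplying $\kappa$ and $A$ by $D_\epsilon^\phi$ multiplies $u$ by the same factor. Since $D_\epsilon\to\infty$, Theorem 6.2 applies with an infinite limiting penalty. ∎

In (SR), the cost is thus asymptotic to a constant times
$$
\epsilon^{-\phi}\,(\epsilon/T)^{(1-\phi)/(\beta-1)},
$$
while (1.1) is undefined. In (LN), equation (1.1) is well defined, but it understates the cost by a factor of order $(\langle a\rangle/D_\epsilon)^\phi=\epsilon^{-\phi(1/\alpha-1)^2+o(1)}$.

**Example 6.4.** For $\alpha=1/2$, the variable $x=e^{\xi/2}$ turns $\mathcal J_0(g)$ into
$$
\int_0^\infty\Big(\frac14g_x^2+\frac{2\phi}{r+1}|g|^{r+1}\Big)dx.
$$
By the arithmetic–geometric mean inequality, the minimum is attained by the decreasing profile for which the two terms are equal. It is $\frac2{r+3}\sqrt{2\phi/(r+1)}$. Hence $K=\phi\sqrt{2/(1+2\phi)}$.

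**Remark 6.5.** In (SR), $\alpha<1$ means that the coefficient of variation of $\kappa$ exceeds $\sqrt\phi$. For $\phi=0.2833$, this threshold is about $0.53$. The fit of Evangelista and Thamsten (2023) has a coefficient of variation near $0.17$, so our results do not call their numerical example into question. They show that, with their exponent, a moderately more variable square-root coefficient already lies beyond the reach of averaging.

## 7. Conclusions

For bounded volatility and a finite terminal penalty, a spectral gap reduces the execution problem to a scalar ODE, with an error that is uniform over impact coefficients. The nonlinearity of this ODE comes from a stationary liquidation problem. When the mean depth has a finite positive limit, it reduces to the usual averaged term exactly when the depth obeys a law of large numbers.

Other limits record short bursts of liquidity. For linear impact, these have the same effect on optimal costs as dark pools. For strictly concave impact, the gradual revelation of a burst can produce costs that no dark pool model of the form (5.3) reproduces. The square-root and lognormal models both have a phase in which averaging fails, and there they share the same limiting equation.

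We have not treated the boundary case $\alpha=1$, or the asymptotics of the square-root model with $\beta\le1$. The classification concerns optimal costs; it does not identify the limiting law of the optimal inventory.

## Appendix A. On the problem with regular coefficients

*Proof of Lemma 2.1.* **Existence and comparison.** Fix a bounded time interval and a level $x_0$ above all the functions to be compared. Replace $x^r$ by $(x_+\wedge x_0)^r$, and take $\lambda\ge p\,x_0^{1/\phi}\sup a$. Then
$$
H(y,x)=\lambda x-\phi a(y)(x_+\wedge x_0)^r
$$
is nondecreasing and $\lambda$-Lipschitz in $x$. The equations in (a) and (b) become
$$
u(\tau)=e^{-\lambda\tau}P_\tau g+\int_0^\tau e^{-\lambda(\tau-s)}P_{\tau-s}\big(f+H(\cdot,u(s))\big)ds,
$$
$$
U=(1+\delta\lambda-\delta\mathcal L)^{-1}\big(g+\delta H(\cdot,U)\big).
$$
Both Picard iterations preserve order and converge uniformly on bounded Borel functions. This gives existence and comparison. The bounds $0\le u(\tau)\le\sup g+F\tau$ and $0\le U\le\sup g$ follow, so the truncation is inactive for large $x_0$. Uniqueness in (a) follows from (2.2).

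**Regularity.** In a reflexive space, a mild solution with a Lipschitz nonlinearity and initial datum in the domain of the generator is Lipschitz in time (Pazy, 1983, Section 6.1). The forcing $f-\phi au^r$ is therefore Lipschitz in $L^2$, with derivative $-pau^{1/\phi}u'$ almost everywhere. Differentiating the variation of constants formula shows that $u$ is $C^1$, takes values in $\mathcal D$, and that $u'$ solves (2.3).

**Verification.** By the Markov property,
$$
u(T-t,y_t)+\int_0^t\big(f-\phi au(T-s)^r\big)(y_s)\,ds
$$
is a bounded martingale. We integrate it by parts against the absolutely continuous process $|Q_t|^p$. The cost of an admissible $\nu$, with terminal penalty $g(y_T)|Q_T|^p$, is then
$$
u(T,y)+\mathbb E_y\int_0^T\big(\kappa|\nu|^p+p\,u\,|Q|^\phi\operatorname{sgn}(Q)\,\nu+\phi au^r|Q|^p\big)dt.
$$
By Young's inequality, the integrand is nonnegative. It vanishes for $\nu=-au^{1/\phi}Q$. This completes (a) and (b).

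**The stationary problem.** Take $g=0$ and $f\equiv c$. The value $u(T,y)$ increases with $T$, and by comparison it is at most $(c/(\phi\inf a))^{1/r}$. Its limit $w$ is a bounded stationary mild solution, so $w\in\mathcal D$ and $\mathcal Mw=c$. Clearly $w\le w_c$.

Apply the verification identity with $g=w$, and let $T\to\infty$. It shows that the rate $-aw^{1/\phi}Q$ costs at most $w(y)$. This rate is admissible because $\inf\kappa>0$. Hence $w=w_c$. The same argument under a stationary start gives $W(c)=\langle w_c\rangle$. ∎
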